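\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NZ}{\textsc{NZ-MinExcess}}
\newcommand{\NZCB}{\textsc{Weighted Non-Zero Common Basis}}

\begin{document}
\title{Nucleolus Computation for Matroid\\ Intersection Games over the Rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nucleolus Computation for Matroid Intersection Games}
\institute{}
\maketitle

\begin{abstract}
We compute the nucleolus in deterministic polynomial time for games defined by the weighted intersection of two matroids, provided that both are given by rational matrices. The weights are encoded in binary, and the core may be empty. This generalizes the results of Ebert and Ellerbrock on arboricity and network strength games, which rest on optimization over a single matroid.

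The main step is an algorithm for \NZCB{}: For two rational matrices, it finds a cheapest common basis outside a given hyperplane. We show that on every set of elements of a certain constant size, one intersection pattern with the optimum can be ruled out. This leaves polynomially many candidates. The constant comes from Ramsey's theorem, so the exponent of the running time is large.

The matrices cannot be replaced by independence oracles. In that model, approximating the nucleolus up to a small constant error takes exponentially many queries, even for unit weights.
\end{abstract}

\section{Introduction}

In a \emph{cooperative game} $(P,v)$, every \emph{coalition} $S$ of a finite player set $P$ has a value $v(S)\in\bR$, where $v(\emptyset)=0$. For $y\in\bR^P$, let $y(S)\coloneqq\sum_{p\in S}y_p$, and call $y(S)-v(S)$ the \emph{excess} of $S$. Sort the excesses of all coalitions from smallest to largest. Among the vectors with $y(P)=v(P)$, exactly one makes this sequence lexicographically largest. It is called the \emph{nucleolus}~\cite{Sch}. As in~\cite{EE}, we impose no individual rationality constraints. In a \emph{cost game} $(P,c)$, the excess is $c(S)-y(S)$, so its nucleolus is the negative of that of $(P,-c)$.

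Our games are described by pairs of rational matrices $U,V$ whose columns are indexed by the same set $E$. A subset of $E$ is a \emph{common independent set} if its columns are linearly independent in both matrices. If both matrices have $r$ rows, we call a common independent set of size $r$ a \emph{common basis}. All numbers in the input are encoded in binary.

\subsection{Our Results}

Ebert and Ellerbrock~\cite{EE} reduce nucleolus computation to optimization under one non-zero constraint. Their main theorem covers arboricity games, network strength games, and certain $b$-matching games. For the first two classes, the optimization problem lives on a single matroid. We extend this part of their theorem to the intersection of two matroids.

In a \emph{linear intersection game}, the value or cost of a coalition is the optimum of a weighted intersection problem for two rational matrices, or the best of several such optima. The coalition determines which elements may be used or have to be covered; see Definition~\ref{def:games}.

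\begin{theorem}\label{thm:main}
The nucleolus of a linear intersection game can be computed in deterministic polynomial time. This includes
\begin{itemize}
\item weighted matroid intersection games on two rational matrices,
\item independent assignment games on two rational matrices,
\item network strength games, also if the edges in use have to be independent in an additional rational matrix,
\item arboricity games.
\end{itemize}
\end{theorem}

The theorem makes no statement about the $b$-matching games of~\cite{EE}. It follows from a result on the underlying optimization problem.

\begin{problem}[\NZCB]
Given $U,V\in\bQ^{r\times E}$, weights $w\in\bQ^E$, labels $a\in\bZ^E$, and $\alpha\in\bZ$, find a common basis $B$ with $a(B)\neq\alpha$ that minimizes $w(B)$, or decide that there is none.
\end{problem}

\begin{theorem}\label{thm:basis}
\NZCB{} for rational matrices can be solved in deterministic polynomial time. More strongly, from $U$, $V$, and $w$ alone, one can compute in polynomial time a list of common bases that contains an optimum solution for every feasible choice of $(a,\alpha)$.
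\end{theorem}

The exponent in both running times is an absolute constant that depends on a Ramsey number. The algorithms are therefore not practical.

For matroids given by independence oracles, coalition values can still be computed in polynomial time. The nucleolus cannot:

\begin{theorem}\label{thm:oracle}
Let $m\geq2$. Consider matroid intersection games with $4m$ players and unit weights, where one matroid is a known partition matroid and the other is given by an independence oracle. Suppose that an algorithm outputs, with probability at least $\frac23$, a vector that differs from the nucleolus by less than $\frac1{30}$ in every coordinate. Then it makes at least $\frac13\binom{2m}{m-1}$ queries in the worst case.
\end{theorem}

\subsection{Related Work}

The standard route to the nucleolus is the sequence of linear programs of Maschler, Peleg, and Shapley~\cite{MPS}. K\"onemann and Toth~\cite{KT} separate over these programs using congruency constraints, and Ebert and Ellerbrock~\cite{EE} using non-zero constraints. Before~\cite{EE}, arboricity and network strength games had been solved for non-empty cores~\cite{XF,BB}. More recently, Liu, Xiao, Chen, and Fang~\cite{LXCF} computed the nucleolus of the game of packing bases of one arbitrary matroid, and Liu, Xiao, and Fang~\cite{LXF} studied its covering counterpart. Assignment games were solved by Solymosi and Raghavan~\cite{SR}.

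The work closest to Theorem~\ref{thm:basis} is that of H\"orsch, Imolay, Mizutani, Oki, and Schwarcz~\cite{HIMOS}. They find a cheapest non-zero basis of a single matroid, which is the tool used in~\cite{EE}. For two arbitrary matroids and labels in an abelian group without elements of order two, they solve the unweighted problem and give a $2$-approximation for non-negative weights. For represented matroids, the method of Camerini, Galbiati, and Maffioli~\cite{CGM} yields a randomized pseudo-polynomial algorithm. We know of no earlier deterministic polynomial-time algorithm for the weighted problem on two rational matrices.

Our proof borrows from the study of matrices with equal principal minors, which goes back to Loewy~\cite{Loe} and earlier work. Inverting a matrix after a generic diagonal shift is a technique of Chatterjee, Ghosh, Gurjar, and Raj~\cite{CGGR}, and submatrices of order four are central in~\cite{ACGGRS}. The polynomial $\Phi$ below is a square root of Cayley's hyperdeterminant; see~\cite{AV} for its connection to principal minors. Turning excluded patterns into a short list of candidates is a known device from complexity theory~\cite{BKS}. Theorem~\ref{thm:oracle} uses the classical method of hiding a single basis~\cite{JK}, which~\cite{HIMOS} applies to labeled common bases.

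\section{From the Nucleolus to Non-Zero Common Bases}
\label{sec:reduction}

In this section, we define our class of games and derive the first statement of Theorem~\ref{thm:main} from Theorem~\ref{thm:basis}. The link is the following problem from~\cite{EE}.

\begin{problem}[\NZ]
For a value or cost game on $P$ and vectors $y\in\bQ^P$ and $a\in\bZ^P$, find a coalition of smallest excess among those with $a(S)\neq0$.
\end{problem}

\begin{proposition}[Ebert and Ellerbrock~\cite{EE}]\label{prop:EE}
Consider a class of games whose coalition values are computable in polynomial time. A polynomial-time algorithm for \NZ{} on this class yields a polynomial-time algorithm for the nucleolus.
\end{proposition}

\begin{definition}\label{def:games}
An \emph{intersection system} on $P$ consists of rational matrices $U,V$ with column set $E$, weights $w\in\bQ^E$, a constant $w_0\in\bQ$, and sets $E_p\subseteq E$ for $p\in P$. We require $|I\cap E_p|\leq1$ for all $p\in P$ and all common independent sets $I$, and write $P(I)\coloneqq\{p\in P: I\cap E_p\neq\emptyset\}$.

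A \emph{linear intersection game} is a value or cost game that is given by an explicit list of intersection systems through
\begin{align*}
v(S)\ &=\ \max\,\{w_0+w(I)\ :\ P(I)\subseteq S\}\qquad\text{or}\\
c(S)\ &=\ \min\,\{w_0+w(I)\ :\ P(I)\supseteq S\}\enspace.
\end{align*}
The optimum is taken over all systems in the list and their common independent sets $I$. It must exist for every $S$ and be $0$ for $S=\emptyset$.
\end{definition}

Coalition values can be computed by weighted matroid intersection~\cite{Fra}. For a cost game, one puts a large reward on $\sum_{p\in S}|I\cap E_p|$. By Proposition~\ref{prop:EE}, it remains to show the following.

\begin{lemma}\label{lem:reduction}
\NZ{} for linear intersection games reduces in polynomial time to \NZCB{}.
\end{lemma}

\begin{proof}
We treat each system separately and optimize over $I$ and $S$ together. For a value game, we minimize $y(S)-w_0-w(I)$ subject to $S\supseteq P(I)$ and $a(S)\neq0$. Let $N_0\coloneqq\{p:y_p<0\}$. For fixed $I$, the best coalition without the non-zero constraint is $S_0\coloneqq P(I)\cup N_0$, and any other $S\supseteq P(I)$ is worse by $\sum_{p\in S\triangle S_0}|y_p|$. If $a(S_0)=0\neq a(S)$, some $p\in S\triangle S_0$ has $a_p\neq0$. Then $S_0\triangle\{p\}$ is feasible and no worse than $S$.

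Hence we may assume $S=P(I)\cup N$ for one of the $|P|+1$ sets $N$ with $|N\triangle N_0|\leq1$. For a cost game, the same argument gives $S=P(I)\cap N$, now with $N_0\coloneqq\{p:y_p>0\}$.

Fix $N$. Since $|I\cap E_p|\leq1$, the incidence vector of $S$ is an affine function of that of $I$, with integral coefficients. So the objective is affine in $I$, and the constraint takes the form $a'(I)\neq\alpha$.

It remains to pass to bases. Pad $U$ and $V$ with zero rows until both have $r$ rows. For all $i,j\in[r]$, add an element of weight and label $0$ whose columns in $U$ and $V$ are the $i$-th and the $j$-th unit vector. Every independent set of columns can be completed to a basis by unit vectors. Thus the intersections of the new common bases with $E$ are exactly the old common independent sets.
\qed
\end{proof}

\section{Application to Specific Games}
\label{sec:games}

We now check that Definition~\ref{def:games} covers the games listed in Theorem~\ref{thm:main}.

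\begin{definition}\label{def:examples}
We consider the following games.
\begin{enumerate}[label=(\alph*)]
\item In a \emph{matroid intersection game}, two matroids on $P$ and weights $w\in\bQ^P$ are given, and $v(S)$ is the maximum weight of a common independent subset of $S$.
\item In an \emph{independent assignment game}, $P$ is the vertex set of an edge-weighted bipartite graph $G$, with a matroid on each side. Here $v(S)$ is the maximum weight of a matching in $G[S]$ whose endpoints are independent on both sides.
\item In a \emph{constrained network strength game}, $P$ is the edge set of a connected graph with at least two vertices, and a matroid on $P$ is given. Here $v(S)$ is the maximum number of disjoint spanning trees in $S$ whose union is independent in this matroid. The free matroid gives the \emph{network strength game}.
\item In an \emph{arboricity game}, $P$ is the edge set of a loopless graph, and $c(S)$ is the minimum number of forests that cover $S$.
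\end{enumerate}
\end{definition}

\begin{proposition}
If the matroids in Definition~\ref{def:examples} are given by rational matrices, then each of these games can be written as a linear intersection game in polynomial time.
\end{proposition}

\begin{proof}
We describe the systems.
\begin{itemize}
\item[(a)] Take one system with $E=P$, $E_p=\{p\}$, and $w_0=0$.
\item[(b)] Let $E$ be the edge set of $G$, and let $w_0=0$. The columns of an edge in $U$ and $V$ are those of its two endpoints. Let $E_p$ consist of the edges at $p$. They share a column in one matrix, so $|I\cap E_p|\leq1$.
\item[(c)] Take one system for each $k\in\{0,\ldots,|P|\}$, with $E=P\times[k]$ and $E_p=\{p\}\times[k]$. Let $U$ be the direct sum of $k$ signed incidence matrices of the graph. In $V$, all elements of $E_p$ receive the column of $p$ in the given matrix. If spanning trees have $n$ edges, then common independent sets have size at most $kn$, and those of size $kn$ are the admissible packings of $k$ trees. Give every element weight $|P|$, and let $w_0=k-|P|kn$. The packings then have value $k$, and all smaller sets have value at most $0$.
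\item[(d)] Use the matrices of (c) for the free matroid, with $w=0$ and $w_0=k$.\qed
\end{itemize}
\end{proof}

\section{Non-Zero Common Bases of Rational Matrices}
\label{sec:basis}

In this section, we prove Theorem~\ref{thm:basis}. We express an optimum solution $B^*$ as the leading monomial of a polynomial $g$ that vanishes whenever a certain matrix has corank at least two. Points of corank two can be found by changing only four variables, and each of them rules out one pattern of $B^*$ on these four elements.

Unless the leading terms of two products cancel, this pattern can be computed by ordinary matroid intersection. If cancellation occurs throughout a sufficiently uniform set of elements, we do not compute it. In that case, a parity argument rules out the alternating pattern.

\subsection{Leading Exponents}

Fix $U,V\in\bQ^{r\times E}$, $w\in\bQ^E$, and a linear order on $E$. Let $X\coloneqq\diag(x_e:e\in E)$ for indeterminates $x_e$, and let
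\[
A\ \coloneqq\ \begin{pmatrix}X&\mathrm{Id}&0\\ \mathrm{Id}&0&V^\top\\ 0&U&0\end{pmatrix}+Z\enspace,
\]
where the entries of $Z$ are further, pairwise distinct indeterminates $z$. They serve to avoid degenerate cases. The first $|E|$ rows and columns of $A$ are indexed by $E$. For $i,j\in E$, define
\[
f\coloneqq\det A\,,\qquad C\coloneqq A^{-1}\,,\qquad h_{ij}\coloneqq fC_{ij}\,,\qquad K_{ij}\coloneqq x_iC_{ij}\enspace.
\]
The polynomials $f$ and $h_{ij}$ are multilinear. The latter is a cofactor of $A$ and contains neither $x_i$ nor $x_j$. The entries of $A$ are algebraically independent over $\bQ(x)$. Hence so are those of $C$, and so are the $K_{ij}$.

Order exponent vectors by their total degree in $z$, then by the $w$-weight of their $x$-part, and then lexicographically. This total order is compatible with addition. The \emph{leading exponent} $\nu(h)$ of a polynomial $h\neq0$ is the smallest exponent vector that occurs in $h$. Its coordinate at $x_e$ is denoted by $\nu(h)_e$.

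With $\nu(0)\coloneqq\infty$, the map $\nu$ extends to a valuation of $\bQ(x,z)$, and further to a valuation of the algebraic closure $\bF$ of this field~\cite{EP}. Thus $\nu(\xi\eta)=\nu(\xi)+\nu(\eta)$ and $\nu(\xi+\eta)\geq\min\{\nu(\xi),\nu(\eta)\}$, with equality if $\nu(\xi)\neq\nu(\eta)$. We write $\xi\equiv\eta$ if $\nu(\xi-\eta)>0$. For elements with $\nu\geq0$, this is equality in the residue field. Distinct integers are not congruent.

Now fix a feasible pair $(a,\alpha)$. It enters only the analysis. Let
\[
g\ \coloneqq\ \sum_{e\in E}a_ex_e\frac{\partial f}{\partial x_e}-\alpha f\ =\ \sum_{e\in E}a_ex_eh_{ee}-\alpha f\enspace.
\]
At $z=0$, we have $f=\pm\det(UXV^\top)$. By the Cauchy--Binet formula, the $z$-free part of $g$ is therefore
\[
\pm\sum_{B\text{ common basis}}\big(a(B)-\alpha\big)\det U_B\,\det V_B\prod_{e\in B}x_e\enspace.
\]
So $\sigma\coloneqq\nu(g)$ is the incidence vector of an optimum solution $B^*$. We also set $\beta\coloneqq\nu(f)$.

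Unlike $\sigma$, the vector $\beta$ is easy to compute. The argument is standard for mixed matrices~\cite{Mur}.

\begin{lemma}\label{lem:minors}
The leading exponent of any minor of $A$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $M$ be the constant part of the submatrix. Each of its indeterminates occurs in one position. Write the submatrix as $M_1\Xi M_2^\top$, where $M_1=(M\mid R_1)$, $M_2=(\mathrm{Id}\mid R_2)$, and the diagonal matrix $\Xi$ lists ones followed by the indeterminates. For an indeterminate in position $(i,j)$, the columns of $R_1$ and $R_2$ are the $i$-th and the $j$-th unit vector.

A basis of $M_2$ is determined by its columns in $R_2$. Hence no terms cancel in the Cauchy--Binet formula, and the monomials of the minor correspond to the common bases of $M_1$ and $M_2$. On $0/1$ vectors, our order is induced by integral weights of polynomial encoding length. So weighted matroid intersection~\cite{Fra} applies.
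\qed
\end{proof}

For a four-element set $T\subseteq E$, let $\Gamma_T$ be the additive group generated by
\begin{equation}\label{eq:generators}
\nu(x_i)\,,\qquad\nu(K_{ij})\,,\qquad\nu(K_{ij}K_{kl}-K_{il}K_{kj})\qquad\text{for }\{i,j,k,l\}=T\enspace.
\end{equation}
By Jacobi's identity, every minor of $C$ is, up to sign, a minor of $A$ divided by $f$. So we can compute the vectors \eqref{eq:generators}, and their coordinates at $E\setminus T$ lie in $\{-1,0,1\}$.

Every polynomial $h\neq0$ satisfies $\frac{x_k}{h}\frac{\partial h}{\partial x_k}\equiv\nu(h)_k$. We have $\partial f/\partial x_k=fC_{kk}$ and $\partial C_{ij}/\partial x_k=-C_{ik}C_{kj}$. For distinct $i,j,k\in E$, this gives
\begin{equation}\label{eq:residues}
K_{kk}\equiv\beta_k\,,\qquad K_{kk}-\frac{K_{ik}K_{kj}}{K_{ij}}\equiv\nu(h_{ij})_k\,,\qquad K_{ij}K_{ji}\equiv0\enspace.
\end{equation}
For the last congruence, note that $K_{ii}K_{jj}-K_{ij}K_{ji}=\frac{x_ix_j}{f}\frac{\partial^2f}{\partial x_i\partial x_j}\equiv\beta_i\beta_j$. The same derivative formulas show that
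\begin{equation}\label{eq:Phi}
\Phi_{ijk}\ \coloneqq\ h_{ji}\frac{\partial h_{ij}}{\partial x_k}-h_{ij}\frac{\partial h_{ji}}{\partial x_k}
\ =\ \frac{f^2}{x_ix_jx_k}\big(K_{ij}K_{jk}K_{ki}-K_{ik}K_{kj}K_{ji}\big)\enspace.
\end{equation}
By the second expression, $\Phi_{ijk}$ is non-zero and depends on the order of $i,j,k$ only through its sign. We write $\Phi_Q$ for $Q=\{i,j,k\}$ when the sign is irrelevant. By the first expression and this symmetry, $\Phi_Q$ is a polynomial of degree at most two in each variable and contains no $x_e$ with $e\in Q$.

\subsection{Points of Corank Two}

Throughout this subsection, $T\subseteq E$ has four elements, and $K_T\coloneqq(K_{ij})_{i,j\in T}$. A \emph{singular point} of $T$ is a vector $d\in(\bF\setminus\{0\})^T$ for which $K_T+\diag(d)$ has rank at most two.

We construct two such points. Name the elements of $T$ by $1,2,3,4$ in an arbitrary order. For $i,j\in\{3,4\}$, let
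\[
K'_{ij}\coloneqq K_{ij}-\frac{K_{i1}K_{2j}}{K_{21}}\,,\qquad
K''_{ij}\coloneqq K_{ij}-\frac{K_{i2}K_{1j}}{K_{12}}\enspace,
\]
and
\begin{equation}\label{eq:phi}
\varphi_i\ \coloneqq\ K''_{ii}-K'_{ii}\ =\ \frac{x_1x_2x_i\,\Phi_{12i}}{f^2K_{12}K_{21}}\enspace.
\end{equation}
Consider the following polynomials in $\lambda$:
\begin{gather*}
\rho\coloneqq K_{23}+\lambda K_{24}\,,\qquad
\tau\coloneqq K'_{43}K_{31}+\lambda K'_{34}K_{41}\enspace,\\
F\coloneqq(\varphi_3-\lambda K'_{34})(\lambda\varphi_4-K'_{43})-\lambda K''_{34}K''_{43}\enspace.
\end{gather*}
Finally, define $d(\lambda)$ by
\begin{align*}
d_1&\coloneqq-K_{11}+K_{21}\,\frac{K_{13}+\lambda K_{14}}{\rho}\,,&
d_3&\coloneqq-K'_{33}-\lambda K'_{34}\enspace,\\
d_2&\coloneqq-K_{22}+K_{21}\,\frac{K'_{43}K_{32}+\lambda K'_{34}K_{42}}{\tau}\,,&
d_4&\coloneqq-K'_{44}-\frac{K'_{43}}{\lambda}\enspace.
\end{align*}

\begin{lemma}\label{lem:points}
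The polynomial $F$ has two distinct roots in $\bF$, and $\lambda\rho\tau\neq0$ at both. The two resulting vectors $d(\lambda)$ are singular points of $T$ and differ in every coordinate.
\end{lemma}

\begin{proof}
The first statement says that the leading coefficient of $F$, its discriminant, and its resultants with $\lambda$, $\rho$, and $\tau$ are non-zero. These are rational functions of the off-diagonal entries of $K_T$, which are algebraically independent. So it suffices to check one specialization. Take $K_{12}=-1$, $K_{14}=K_{42}=0$, $K_{34}=K_{43}=2$, and $1$ for the other seven entries. Then $F=-(\lambda^2+\lambda+2)$ and $\rho=\tau=1+\lambda$, as required.

Each $d_e+K_{ee}$ is a non-constant fractional linear function of $\lambda$ whose coefficients involve only off-diagonal entries. So the two roots give different values of $d_e$. These values are non-zero, because $K_{ee}$ is transcendental over the field generated by the off-diagonal entries.

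Let $\lambda$ be a root and $W\coloneqq K_T+\diag(d(\lambda))$. Substitution shows that $Wb=0$ and $W^\top b'=0$ for
\[
b\coloneqq\big(-\rho/K_{21},\ 0,\ 1,\ \lambda\big)^\top,\qquad
b'\coloneqq\big(0,\ -\tau/K_{21},\ K'_{43},\ \lambda K'_{34}\big)^\top\enspace.
\]
If $W$ had rank three, its adjugate would be a non-zero multiple of $b\,b'^\top$, and would thus have a non-zero entry in position $(1,2)$. Up to sign, this entry is the minor of $W$ without row $2$ and column $1$. But that minor equals
\[
K_{12}\big((d_3+K''_{33})(d_4+K''_{44})-K''_{34}K''_{43}\big)\ =\ K_{12}F(\lambda)/\lambda\ =\ 0\enspace.
\]
Hence $W$ has rank at most two.
\qed
\end{proof}

The next lemma turns singular points into combinatorial information.

\begin{lemma}\label{lem:types}
Every singular point $d$ of $T$ satisfies $d\equiv-t$ coordinatewise for a vector $t\in\{0,1\}^T$, called its \emph{type}. Moreover:
\begin{enumerate}[label=(\roman*)]
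\item If two singular points with types $t,t'$ differ in coordinate $e$, then $t_e+t'_e=\nu(\Phi_{T\setminus\{e\}})_e$.
\item Every type $t$ satisfies $t_e=\sigma_e$ for some $e\in T$.
\item If $T=\{i,j,k,l\}$, then every type $t$ satisfies $t_e=\nu(h_{ij})_e$ for some $e\in\{k,l\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $x_e(1+1/d_e)$ for $x_e$ for all $e\in T$, and let $\tilde A$ be the matrix that arises from $A$. Outside $T$, the rows of $\tilde AC$ are those of the identity matrix. Its principal submatrix on $T$ is $\diag(d)^{-1}(K_T+\diag(d))$. So $\tilde A$ has corank at least two. Consequently, $f$, all $h_{ij}$, all $\Phi_Q$, and $g$ vanish under the substitution.

Fix $e\in T$. Write $\Phi\coloneqq\Phi_{T\setminus\{e\}}=\Phi^{(0)}+\Phi^{(1)}+\Phi^{(2)}$, where $\Phi^{(n)}$ collects the terms of degree $n$ in $x_e$. No other variable of $T$ occurs in $\Phi$. Hence $d_e$ is a root of the monic quadratic polynomial
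\[
\sum_{n=0}^2\frac{\Phi^{(n)}}{\Phi}\,\zeta^{2-n}(\zeta+1)^n
\]
in $\zeta$. Its coefficients are congruent to those of $\zeta^{2-m}(\zeta+1)^m$, where $m\coloneqq\nu(\Phi)_e$. Valuation rings are integrally closed, so both roots have $\nu\geq0$. It follows that $m$ of them are congruent to $-1$ and the others to $0$. This proves the existence of $t$ as well as (i).

For (ii), let $h\coloneqq g$ and $T'\coloneqq T$. For (iii), let $h\coloneqq h_{ij}$ and $T'\coloneqq\{k,l\}$. In both cases, $h$ is multilinear and contains no variable of $T\setminus T'$. For $J\subseteq T'$, let $h^{(J)}$ collect the terms whose variables in $T'$ are exactly those of $J$. Then $h^{(J)}/h\equiv1$ for $J=\{e\in T':\nu(h)_e=1\}$, and $h^{(J)}/h\equiv0$ for all other $J$. Since $h$ vanishes under the substitution,
\[
0\ =\ \sum_{J\subseteq T'}\frac{h^{(J)}}{h}\prod_{e\in J}(d_e+1)\prod_{e\in T'\setminus J}d_e\ \equiv\ \prod_{e\in T'}\big(\nu(h)_e-t_e\big)\enspace.
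\]
The right-hand side is an integer, so one of its factors is zero.
\qed
\end{proof}

The two products in \eqref{eq:Phi} may have the same leading term, so Lemma~\ref{lem:minors} does not give us $\nu(\Phi_Q)$. For certain triples, however, we can control differences of these vectors. Call a triple $Q\subseteq E$ \emph{tight} if $\sigma_k\neq\nu(h_{ij})_k$ for all six orderings $(i,j,k)$ of $Q$.

\begin{lemma}\label{lem:tight}
If $Q,Q'\subseteq T$ are tight triples, then $\nu(\Phi_Q)-\nu(\Phi_{Q'})\in\Gamma_T$.
\end{lemma}

\begin{proof}
We may assume $Q=\{1,2,3\}$ and $Q'=\{1,2,4\}$. For an ordering $(i,j,k)$ of either triple, let $\theta^k_{ij}\coloneqq\sigma_k-K_{kk}+K_{ik}K_{kj}/K_{ij}$. By \eqref{eq:residues} and tightness, $\theta^k_{ij}\equiv\pm1$, and hence $\nu(\theta^k_{ij})=0$. For a root $\lambda$ of $F$, the point $d=d(\lambda)$ satisfies
\begin{align*}
d_1+\sigma_1&=\frac{\theta^1_{23}K_{23}+\theta^1_{24}\lambda K_{24}}{K_{23}+\lambda K_{24}}\,,&
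d_3+\sigma_3&=\theta^3_{21}-\lambda K'_{34}\enspace,\\
d_2+\sigma_2&=\frac{\theta^2_{31}K'_{43}K_{31}+\theta^2_{41}\lambda K'_{34}K_{41}}{K'_{43}K_{31}+\lambda K'_{34}K_{41}}\,,&
d_4+\sigma_4&=\theta^4_{21}-\frac{K'_{43}}{\lambda}\enspace.
\end{align*}
By Lemma~\ref{lem:types}\,(ii), one of these four expressions has positive valuation. For a fraction on the left, this requires the two summands of its denominator to have equal valuation, since otherwise the fraction has valuation $0$. For an expression on the right, it requires the second summand to have valuation $0$. So $\nu(\lambda)$ is one of
\[
\nu\Big(\frac{K_{23}}{K_{24}}\Big)\,,\qquad
\nu\Big(\frac{K'_{43}K_{31}}{K'_{34}K_{41}}\Big)\,,\qquad
-\nu(K'_{34})\,,\qquad\nu(K'_{43})\enspace.
\]
All four lie in $\Gamma_T$. By \eqref{eq:phi}, the product of the two roots of $F$ is
\[
\frac{\varphi_3K'_{43}}{\varphi_4K'_{34}}\ =\ \frac{\Phi_{123}}{\Phi_{124}}\cdot\frac{x_3K'_{43}}{x_4K'_{34}}\enspace.
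\]
Taking valuations proves the lemma.
\qed
\end{proof}

\subsection{Excluding a Pattern}

\begin{proposition}\label{prop:exclude}
There is an absolute constant $\kappa$ with the following property. Given $U$, $V$, $w$, and a set $R\subseteq E$ of size $\kappa$, we can compute in polynomial time a set $R'\subseteq R$ such that $B^*\cap R\neq R'$ for every feasible choice of $(a,\alpha)$.
\end{proposition}

\begin{proof}
Call a triple $\{i,j,k\}$ \emph{balanced} if $\nu(K_{ij}K_{jk}K_{ki})=\nu(K_{ik}K_{kj}K_{ji})$. We color the subsets of $E$ of size one, three, and five. The color records the following data, with elements named by their position within the subset:
\begin{itemize}
\item for a singleton $\{e\}$, the number $\beta_e$;
\item for a triple, whether it is balanced, and $\nu(K_{ij})_e$ for all orderings $(i,j,e)$;
\item for a five-element set, $\nu(K_{ij}K_{kl}-K_{il}K_{kj})_e$ for all orderings $(i,j,k,l,e)$.
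\end{itemize}
These colors do not depend on $(a,\alpha)$, they are computable in polynomial time, and their number is bounded by an absolute constant. By Ramsey's theorem~\cite{Ram}, there is a constant $\kappa$ such that every set $R$ of size $\kappa$ contains a ten-element set $H$ in which subsets of equal size have equal color. We find $H$ by enumeration and distinguish two cases.

\textbf{(a) No triple in $H$ is balanced.}

For all triples $Q\subseteq H$, the two products in \eqref{eq:Phi} have different valuations, so we can compute $\nu(\Phi_Q)$. Choose a four-element set $T\subseteq H$, and let $t,t'$ be the types of the points from Lemma~\ref{lem:points}. By Lemma~\ref{lem:types}\,(i), we know $t+t'$. This determines both types wherever the sum is $0$ or $2$.

Suppose that the sum is $1$ at two elements $k,l$, and let $\{i,j\}=T\setminus\{k,l\}$. On $\{k,l\}$, the types are complementary, and each agrees with $\nu(h_{ij})$ at least once by Lemma~\ref{lem:types}\,(iii). So each agrees with it exactly once, and $t_k$ determines $t_l$. We can therefore compute $t$ and $t'$ up to exchanging them. By Lemma~\ref{lem:types}\,(ii), we may return $R'\coloneqq\{e\in T:t_e=0\}$.

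\textbf{(b) Every triple in $H$ is balanced.}

Split $H$ into five pairs $H_1<\dots<H_5$ of consecutive elements. We return the set $R'$ that consists of the first element of each pair. Suppose for a contradiction that $B^*\cap R=R'$. Then $H_i=\{e_i^+,e_i^-\}$ with $\sigma_{e_i^+}=1$ and $\sigma_{e_i^-}=0$ for all $i\in[5]$.

For distinct $i,j,k\in H$, say that $k$ lies \emph{between} $i$ and $j$ if $\nu(h_{ij})_k\neq\beta_k$, that is, if $\nu(K_{ij})_k\neq0$.

\textit{Claim 1.} This relation is symmetric in $i$ and $j$. Either it never holds, or it holds exactly if $k$ is the middle element of $\{i,j,k\}$.

\textit{Proof of Claim.}
By \eqref{eq:residues}, $k$ lies between $i$ and $j$ if and only if $\nu(K_{ik}K_{kj}/K_{ij})=0$. Since the triple is balanced, this valuation equals $\nu(K_{jk}K_{ki}/K_{ji})$, which gives the symmetry. Let $\ell_{ij}\coloneqq\nu(K_{ij}K_{ji})$, which is positive by \eqref{eq:residues}. Adding the two equal valuations, we see that $k$ lies between $i$ and $j$ if and only if $\ell_{ik}+\ell_{kj}=\ell_{ij}$.

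All triples in $H$ have the same color. If the first element of each triple lay between the other two, then any $i<j<k<l$ in $H$ would satisfy
\[
\ell_{kl}\ =\ \ell_{kj}+\ell_{jl}\ =\ \ell_{ki}+2\ell_{ij}+\ell_{il}\ =\ \ell_{kl}+2\ell_{ij}\enspace.
\]
This is impossible. The last element is excluded in the same way.
\hfill$\diamondsuit$

Let $\omega\coloneqq111$ in the first case of Claim 1, and $\omega\coloneqq101$ in the second. For $e\in H$, let $s_e\coloneqq\sigma_e\oplus\beta_e$, where $\oplus$ is addition modulo two. A triple in $H$ is tight if and only if $s$, read on this triple in increasing order, is the word $\omega$. Since $\beta$ is constant on $H$, the vector $s$ takes both values on each pair $H_i$.

We define a graph $\cT$ on binary words of length four. It has one edge in each \emph{direction} $n\in[4]$, joining the two words that become $\omega$ when their $n$-th letter is deleted. Its vertices are the ends of these edges. For $\omega=111$, it is the star with center $1111$. For $\omega=101$, it is the path
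\[
0101\ -\ 1101\ -\ 1001\ -\ 1011\ -\ 1010\enspace.
\]
In both cases, $\cT$ is a tree with five vertices.

\textit{Claim 2.} Let $t$ be the type of a singular point of a four-element set $T\subseteq H$. Then the word $\pi\coloneqq(1\oplus t_e\oplus\beta_e)_{e\in T}$ is a vertex of $\cT$.

\textit{Proof of Claim.}
Number the elements of $T$ in increasing order. For $\{i,j,k,l\}=T$, Lemma~\ref{lem:types}\,(iii) forbids one value of $\pi_k\pi_l$, namely the one that indicates which of $k,l$ lie between $i$ and $j$. For $\omega=111$, this says that $\pi$ has at most one zero. For $\omega=101$, it says that
\[
\pi_1\pi_2,\ \pi_1\pi_4,\ \pi_3\pi_4\neq00\,,\qquad\pi_2\pi_3\neq11\,,\qquad\pi_1\pi_3\neq01\,,\qquad\pi_2\pi_4\neq10\enspace.
\]
If $\pi_2\pi_3=00$, this forces $\pi=1001$. If $\pi_2\pi_3=10$, it forces $\pi_4=1$. If $\pi_2\pi_3=01$, it forces $\pi_1=1$. These are the five vertices of the path.
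\hfill$\diamondsuit$

For a three-element set $J\subseteq[5]$, let $Q_J$ be the unique tight triple with one element in $H_j$ for each $j\in J$. For $i\in[5]\setminus J$, define the integer
\[
\delta_i(J)\ \coloneqq\ \nu(\Phi_{Q_J})_{e_i^+}-\nu(\Phi_{Q_J})_{e_i^-}\enspace.
\]
Given a four-element set $I\subseteq[5]$, we index the letters and directions of $\cT$ by $I$ in increasing order. For a vertex $u$ of $\cT$, let $T_u$ consist of the element $e\in H_i$ with $s_e=u_i$ for each $i\in I$. If $u$ is an end of the edge in direction $i$, then
\begin{equation}\label{eq:Tu}
T_u\setminus H_i\ =\ Q_{I\setminus\{i\}}\enspace.
\end{equation}
The remaining element of $T_u$ is $e_i^+$ for one end of this edge, and $e_i^-$ for the other.

\textit{Claim 3.} The number $\delta_i\coloneqq\delta_i(J)$ does not depend on $J$.

\textit{Proof of Claim.}
Let $I\coloneqq[5]\setminus\{i\}$. Suppose that the edges in directions $j,j'\in I$ meet in the vertex $u$. By \eqref{eq:Tu} and Lemma~\ref{lem:tight},
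\[
\nu\big(\Phi_{Q_{I\setminus\{j\}}}\big)-\nu\big(\Phi_{Q_{I\setminus\{j'\}}}\big)\ \in\ \Gamma_{T_u}\enspace.
\]
The elements $e_i^+$ and $e_i^-$ lie outside $T_u$ and have the same position relative to it. By the choice of $H$, each generator \eqref{eq:generators} of $\Gamma_{T_u}$ has equal coordinates at these two elements. Hence $\delta_i(I\setminus\{j\})=\delta_i(I\setminus\{j'\})$. The claim follows because $\cT$ is connected.
\hfill$\diamondsuit$

\textit{Claim 4.} Every four-element set $I\subseteq[5]$ satisfies $\sum_{i\in I}\delta_i=2$.

\textit{Proof of Claim.}
For each of the five vertices $u$ of $\cT$, take the two singular points of $T_u$ from Lemma~\ref{lem:points}. Consider one of these ten points, with type $t$ and word $\pi$. For the element $e$ of $T_u\cap H_i$, we have $\pi_i\neq u_i$ if and only if $t_e=\sigma_e$. By Claim 2 and Lemma~\ref{lem:types}\,(ii), $\pi$ is thus a vertex of $\cT$ other than $u$. Charge the point to the first edge of the path from $u$ to $\pi$ in $\cT$. Each direction occurs only once in $\cT$. So an edge at $u$ in direction $i$ receives the point if and only if $\pi_i\neq u_i$.

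We count the points charged to the edge in direction $i$, using \eqref{eq:Tu} and Lemma~\ref{lem:types}\,(i). Let $Q\coloneqq Q_{I\setminus\{i\}}$. From the end with $e_i^+\in T_u$, the edge receives the points with $t_{e_i^+}=1$, and there are $\nu(\Phi_Q)_{e_i^+}$ of them. From the other end, it receives the points with $t_{e_i^-}=0$, and there are $2-\nu(\Phi_Q)_{e_i^-}$ of them. Summing over the four edges gives $10=\sum_{i\in I}(2+\delta_i)$.
\hfill$\diamondsuit$

Adding the five equations of Claim 4 yields $4(\delta_1+\dots+\delta_5)=10$. Since the $\delta_i$ are integers, this is the desired contradiction.
\qed
\end{proof}

\subsection{Listing the Candidates}

We use the Sauer--Shelah lemma~\cite{Sau,She} in the following form. Let $\cC$ be a family of subsets of an $n$-element set. If every $\kappa$-element set $R$ has a subset that is not of the form $B\cap R$ with $B\in\cC$, then $|\cC|\leq\sum_{i<\kappa}\binom ni$.

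\begin{proof}[of Theorem~\ref{thm:basis}]
For every $R\subseteq E$ of size $\kappa$, compute the set $R'$ from Proposition~\ref{prop:exclude}. Let $E^{(n)}$ consist of the first $n$ elements of $E$, and let
\[
\cC_n\ \coloneqq\ \big\{B\subseteq E^{(n)}\ :\ B\cap R\neq R'\text{ for all }R\subseteq E^{(n)}\text{ with }|R|=\kappa\big\}\enspace.
\]
Then $|\cC_n|\leq(n+1)^\kappa$. Every member of $\cC_{n+1}$ restricts to a member of $\cC_n$. So we obtain $\cC_{n+1}$ in polynomial time by testing the two extensions of each member of $\cC_n$, starting from $\cC_0=\{\emptyset\}$.

Our list consists of the common bases in $\cC_{|E|}$. It was computed without reference to $(a,\alpha)$, and it contains $B^*$ whenever $(a,\alpha)$ is feasible. To solve an instance, we return a cheapest member $B$ with $a(B)\neq\alpha$, and report infeasibility if there is none.
\qed
\end{proof}

Together with Sections~\ref{sec:reduction} and~\ref{sec:games}, this completes the proof of Theorem~\ref{thm:main}.

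\section{Hardness for General Matroids}

Finally, we show that one hidden common basis can move the nucleolus by a constant.

\begin{proof}[of Theorem~\ref{thm:oracle}]
Let $P$ consist of $2m$ disjoint pairs $\{p_i,p'_i\}$, and let $L\coloneqq\{p_1,\ldots,p_{2m}\}$. The partition matroid allows one element from each pair. We call its bases \emph{transversals}, and $|S\cap L|$ the \emph{level} of a set $S$. Fix a family $\cN$ of transversals of level $m-1$. In the second matroid, a set is independent if it has size at most $2m$, has level at most $m$, and does not belong to $\cN$.

We verify the exchange axiom. Let $I,J$ be independent with $|I|<|J|$. The two bounds define a laminar matroid, so $I\cup\{e\}$ satisfies them for some $e\in J\setminus I$. Suppose that $I\cup\{e\}\in\cN$. Then $|J|=2m$ and $J\neq I\cup\{e\}$, so there is another element $e'\in J\setminus I$. The set $I\cup\{e'\}$ has size $2m$ and level at most $m$. If it is a transversal, then $e'$ is the partner of $e$, and its level is not $m-1$. So it is independent.

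Let $q\coloneqq2$ if $\cN$ contains all transversals of level $m-1$, and $q\coloneqq1$ otherwise. Set $\mu\coloneqq\frac1{4q+2}$ and $\eta\coloneqq\frac12-\mu=2q\mu$.

\textit{Claim.} The nucleolus is given by $y(p_i)=\frac12-\mu$ and $y(p'_i)=\frac12+\mu$ for all $i$.

\textit{Proof of Claim.}
We have $y(P)=2m=v(P)$. If $I$ is a largest common independent subset of $S$, then
\[
y(S)-v(S)\ =\ -m+\eta\,(2m-|I|)+2\mu\,(m-|I\cap L|)+y(S\setminus I)\enspace.
\]
So the transversals of level $m$ have excess $-m$, and all other coalitions have excess at least $-m+\eta$.

Let $\tilde y$ be the nucleolus. All its excesses are at least $-m$. Every player lies in half of the transversals of level $m$, so their average excess under $\tilde y$ is $-m$. Hence each of them has excess exactly $-m$. By comparison with $y$, all other coalitions have excess at least $-m+\eta$ under $\tilde y$.

Comparing transversals of level $m$ that differ in two pairs shows that $\tilde y(p'_i)-\tilde y(p_i)$ has the same value $2\tilde\mu$ for all $i$. The average of the $\tilde y(p'_i)$ is therefore $\frac12+\tilde\mu$. An independent transversal of level $m-q$ has excess $-m+2q\tilde\mu$, which gives $\tilde\mu\geq\mu$. Removing $p'_i$ from a transversal of level $m$ that contains it yields excess $-m+1-\tilde y(p'_i)$, which gives $\tilde y(p'_i)\leq\frac12+\mu$. Together, these bounds imply $\tilde y=y$.
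\hfill$\diamondsuit$

The nucleoli for $q=1$ and $q=2$ differ by $\frac1{15}$ in every coordinate, so no output is valid for both. Run an algorithm with at most $k$ queries on the instance with $q=2$. Some transversal of level $m-1$ is queried with probability at most $k/\binom{2m}{m-1}$. Removing it from $\cN$ gives an instance with $q=1$, on which the algorithm behaves identically unless it queries this set. Success with probability $\frac23$ on both instances thus requires $k/\binom{2m}{m-1}\geq\frac13$.
\qed
\end{proof}

\section{Conclusion}

Weighted intersection of two rational matrices remains solvable in polynomial time under a non-zero constraint. This makes the approach of~\cite{EE} available for all linear intersection games, whereas independence oracles do not suffice to compute the nucleolus.

We leave three questions open. The first is whether Ramsey's theorem can be avoided, so as to obtain a small exponent. The second concerns matrices over finite fields, where the polynomial $g$ sees the labels only modulo the characteristic. The third is whether Theorem~\ref{thm:basis} extends to linear matroid parity. For our method, this would require a counterpart of Lemma~\ref{lem:tight} for Pfaffians.

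\end{document}
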